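# The Optimal Depth Dependence of the Width for Gradient Descent in Deep ReLU Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lei, Guo and Ying (2025) proved that gradient descent (GD) on a ReLU network of depth $L$ competes with any reference model of complexity $F$ once the width is $\widetilde\Omega(L^{16}F^4)$. We determine how far this requirement can be lowered. For widths above a fixed polynomial in $L$, the optimal requirement is $\widetilde\Theta(LF^4)$ under their symmetric initialization and $\widetilde\Theta(L^6F^4)$ under independent Gaussian initialization. The lower bounds use two nearby points with opposite labels. When the width falls short by a polylogarithmic factor, a reference model fits both points, yet GD keeps a constant loss for polynomially longer than the guarantee allows. For data with NTK margin $\gamma$, the optimal width is $\widetilde\Theta(L^6/\gamma^8)$ under independent initialization. Under symmetric initialization we determine it up to one factor of $L$.

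## 1 Introduction

Convergence guarantees for deep ReLU networks near initialization require a width that grows polynomially with the depth $L$. The known polynomials have high degree. For the logistic loss and data with margin $\gamma$ in the neural tangent kernel (NTK) feature space, Chen et al. (2021) require width $\widetilde\Omega(L^{22}/\gamma^8)$.

Li et al. (2025) lowered the exponent to 16 as a consequence of a more general theorem. For GD with step size $\eta$ and $T$ iterations, they assign to each reference model $\overline W$ the complexity
$$F_S(\overline W)=3\eta T\mathcal L_S(\overline W)+\|\overline W-W(0)\|_F^2,$$
where $\mathcal L_S$ is the training loss. They prove that
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W(t))\le\frac{F_S(\overline W)}{\eta T}\tag{1}$$
whenever the width satisfies $m=\widetilde\Omega(L^{16}F_S^4(\overline W))$. Their risk bounds are built on (1). The exponents 22 and 16 accumulate from estimates applied one layer at a time, and neither comes with a lower bound. This raises the following question.

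*How wide must a network of depth $L$ be for GD to achieve the rate (1)?*

| | Initialization | Type of bound | Reference complexity $F$ | NTK margin $\gamma$ |
|---|---|---|---|---|
| Chen et al. | independent | sufficient | – | $L^{22}/\gamma^8$ |
| Li et al. | symmetric | sufficient | $L^{16}F^4$ | $L^{16}/\gamma^8$ |
| **This paper** | either | sufficient | $L^6F^4$ | $L^6/\gamma^8$ |
| **This paper** | independent | necessary | $L^6F^4$ | $L^6/\gamma^8$ |
| **This paper** | symmetric | sufficient | $LF^4+\mathrm{poly}(L)$ | $L/\gamma^8+\mathrm{poly}(L)$ |
| **This paper** | symmetric | necessary | $LF^4$ | $1/\gamma^8$ |

*Table 1: Widths for training loss $\widetilde O(F/(\eta T))$ or $\widetilde O(1/(\gamma^2\eta T))$, up to logarithmic factors. Chen et al. also train the output layer.*

We answer the question up to logarithmic factors for all widths above a fixed polynomial in $L$. Our contributions are as follows.

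1. We construct a two-point distribution, independent of the initialization, on which (1) fails by a power of $m$. The width in the example is within a polylogarithmic factor of $LF^4$ under symmetric initialization, and of $L^6F^4$ under independent initialization (Theorem 1).
2. We prove matching upper bounds for every step size allowed by Li et al. (Theorems 2 and 3). The symmetric case needs a new argument, which shows that the earlier layers act as trainable biases of the last layer.
3. We carry both directions over to NTK-separable data (Theorem 4).

## 2 Related Works

### 2.1 Upper bounds

The NTK was introduced by Jacot et al. (2018). Allen-Zhu et al. (2019) and Zou et al. (2020) analyzed deep ReLU networks by showing that few activations change and bounding random matrices on sparse vectors. We use this strategy, but apply it to all layers at once. Ji and Telgarsky (2020) obtained polylogarithmic width for shallow networks by tracking the distance to a comparison point. Chen et al. (2021) and Li et al. (2025) extended that argument to deep networks, and our Lemma 7 is a version of theirs. For least squares with symmetric initialization, Zhou et al. (2026) obtain minimax rates under a width condition containing $L^{22}$.

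### 2.2 Lower bounds

For shallow networks and a differently normalized margin, Ji and Telgarsky (2020) showed that separability of the initial features can require width $\Omega(\gamma^{-1/2})$. Munteanu et al. (2022) showed that fitting the data can require width $\Omega(\gamma^{-1})$. Their example also uses nearby points with opposite labels. These results concern the existence of a separator and do not involve depth. In our example a good network exists near the initialization, and the bound concerns the iterates of GD.

Two other ideas are borrowed. Bietti and Mairal (2019) observed that the ReLU tangent feature map is Hölder continuous with exponent $1/2$ but not Lipschitz, which explains the margin of our example. The decoupling of activations from weights by random signs is due to Hanin and Nica (2020).

## 3 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide such constants. A tilde also hides logarithmic factors. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for weights and gradients, and the operator norm for other linear maps.

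We use the network of Li et al. (2025). For a unit vector $x\in\mathbb R^d$, with $d\ge2$, let
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sqrt{2/m}\,\sigma(z^l)\in\mathbb R^m\quad(l\in[L]),\qquad f_W(x)=a^\top h^L.$$
Here $\sigma(t)=\max\{t,0\}$ and $\sigma'(0)=1$. For a training set $S=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=\pm1$, put
$$\mathcal L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \ell(t)=\log(1+e^{-t}).$$
The population risk is denoted by $\mathcal L(W)$. The data do not depend on the initialization.

**Assumption 1 (Initialization).** One of the following holds.

- *Independent:* the entries of $W(0)$ are $\mathcal N(0,1)$, the $a_r$ are uniform signs, and all are independent. We set $\nu=L$.
- *Symmetric:* $m$ is even, $a_{r+m/2}=-a_r\in\{\pm1\}$, and rows $r$ and $r+m/2$ of $W^L(0)$ coincide. Otherwise the entries are independent $\mathcal N(0,1)$. We call these two neurons *twins* and set $\nu=1$.

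The number $\nu$ counts the layers whose gradient is nonzero at initialization. The two thresholds in Table 1 can be written together as $L\nu^5F^4$.

**Definition 1 (Gradient descent).** The vector $a$ stays fixed, and $W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t))$.

## 4 Main Results

Section 4.1 gives the lower bound, Section 4.2 the matching upper bounds, and Section 4.3 the results for NTK-separable data. Throughout, $C_0$ is a sufficiently large absolute constant.

### 4.1 Lower Bound

Call a training set *balanced on $(x,x')$* if it consists of copies of $(x,-1)$ and $(x',+1)$, each making up at least a quarter of it.

**Theorem 1.** *Let Assumption 1 hold, let $\Lambda=\log(4mL)$, and suppose $m\ge(L\Lambda)^{C_0}$. There are deterministic unit vectors $x,x'$ such that, with probability at least $1-1/m$, the following hold for every $S$ balanced on $(x,x')$, every $\eta\le1/\nu$, and every $T$ with $\eta T\le m^{1/3}$.*

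*(a) Some $\overline W$ satisfies*
$$\mathcal L_S(\overline W)\le\frac1m,\qquad F_S(\overline W)\le\Lambda^{10}\Big(\frac m{L\nu^5}\Big)^{1/4}.$$

*(b) For all $t\le T$ we have $\mathcal L_S(W(t))\ge1/3$. Under the uniform distribution on the two examples, $\mathcal L(W(t))\ge2/3$.*

**Remark 1 (What is ruled out).** In the example $m\ge L\nu^5F_S^4(\overline W)/\Lambda^{40}$. At $\eta T\asymp m^{1/3}$, the right side of (1) is $\widetilde O(m^{-1/12})$ and the left side is at least $1/3$.

Now take $L$ to be a small power of $m$. It follows that no condition $m=\widetilde\Omega(L^{s}F^{s'}+\mathrm{poly}(L))$ implies (1) if $s'<4$. The same holds if $s'=4$ and $s<1$ (symmetric) or $s<6$ (independent). This remains true when (1) is weakened by any fixed power of $L\log m$.

**Remark 2 (Proof sketch).** Let $\theta=\|x'-x\|$. A neuron that crosses zero changes $f_W(x')-f_W(x)$ by about $\theta/\sqrt m$, provided it lies in one of the $\nu$ layers with nonzero gradient. Moving a preactivation in the upper half of the network by $p$ costs squared norm about $p^2/L$, because the earlier layers share the work. The reference model moves about $\nu mp$ suitable neurons from distance $p\gg\theta$ across zero.

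GD exerts a direct force only on neurons that have already reached zero on one of the inputs. We show that there are only $\widetilde O(\nu m\theta)$ of these in the relevant layers. They contribute $\widetilde O(\nu\sqrt m\,\theta^2)$, which is too little to separate the points. The proof is in Appendix B.

### 4.2 Optimization Analysis

**Theorem 2.** *Let Assumption 1 hold, let $\Lambda=\log(4nmL/\delta)$, $F\ge1$ and $\eta\le4/(5L)$. If $m\ge CL^6\Lambda^3F^4$, then with probability at least $1-\delta$, for every $\overline W$ with $F_S(\overline W)\le F$ and all $t\le T$,*
$$\|W(t)-\overline W\|^2+\eta\sum_{s<t}\mathcal L_S(W(s))\le F_S(\overline W).$$

**Theorem 3.** *Let the initialization be symmetric, let $\Lambda=\log(4nmLT/\delta)$, $F\ge1$ and $\eta\le4/(5L)$. If*
$$m\ge\max\{CL\Lambda F^4,\ (L\Lambda)^{C_0}\},$$
*then with probability at least $1-\delta$, for every $\overline W$ with $F_S(\overline W)\le F$ and all $t\le T$,*
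$$\eta\sum_{s<t}\mathcal L_S(W(s))\le F_S(\overline W),\qquad\|W(t)-\overline W\|^2\lesssim\Lambda F_S(\overline W).$$

**Remark 3 (Proof sketch).** Theorem 2 rests on the near orthogonality of the gradients of any small set of preactivations, even when they lie in different layers (Lemma 2). This gives a linearization error $\widetilde O(LR^{4/3}m^{-1/6})$ on the Frobenius ball of radius $R$. The corresponding estimate in Li et al. has the factor $L^{8/3}$.

For Theorem 3 we compare with $\overline W$ in the last layer only. We then have to bound the movement of the other layers. The usual descent lemma does not apply, because GD can oscillate across a kink of the ReLU. We show that the earlier layers act on each twin pair through one scalar bias. In one dimension the oscillations can be erased, which gives a descent inequality over blocks of $L$ steps. Both proofs are in Appendix C.

**Remark 4 (Role of the initialization).** Li et al. adopt symmetric initialization as a convenience. Theorem 2 confirms that, up to logarithms, their optimization guarantee holds without it. The optimal widths for a given $F$ nevertheless differ by a factor $L^5$. This does not rank the two initializations, since the same data can have different values of $F$ under each.

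### 4.3 Optimal widths on NTK-separable data

**Assumption 2.** There are $\gamma\in(0,1]$ and $W_*$ with $\|W_*\|=1$ such that $y_i\langle W_*,\nabla f_{W(0)}(x_i)\rangle\ge\gamma$ for all $i$.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) Let $\Lambda=\log(4nmLT/\delta)$ and $\eta\le4/(5L)$. Suppose that $m\ge CL^6\Lambda^{11}/\gamma^8$, or that the initialization is symmetric and $m\ge\max\{CL\Lambda^9/\gamma^8,(L\Lambda)^{C_0}\}$. With probability at least $1-\delta$, Assumption 2 implies*
$$\frac1T\sum_{t<T}\mathcal L_S(W(t))\lesssim\frac{\Lambda^2}{\gamma^2\eta T}.$$

*(b) Let $\Lambda=\log(4mL)$ and $m\ge(L\Lambda)^{C_0}$. There are deterministic unit vectors $x,x'$ and a number $\gamma$ with $m\asymp\nu^6/(\Lambda^4\gamma^8)$ such that, with probability at least $1-1/m$, every $S$ balanced on $(x,x')$ satisfies Assumption 2 and the conclusion of Theorem 1(b).*

**Remark 5 (Risk bounds).** A sample of size $n\asymp m^{1/3}$ from the uniform distribution on the two examples is balanced with probability at least $1-2e^{-n/8}$. With $\eta T\asymp n$ as in part (b), the population risk is at least $2/3$, whereas $L^6/(n\gamma^2)$ is a negative power of $m$. The width in the risk bound of Li et al. (2025, Theorem 3) is therefore subject to the same lower bound.

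## 5 Conclusion and Future Work

The depth exponent 16 in the reference-model theorem can be lowered to 1 under symmetric initialization and to 6 under independent initialization. Neither exponent can be lowered further, and the fourth power of $F$ is necessary.

Three questions remain. For NTK-separable data under symmetric initialization, our bounds differ by a factor $L$. We have not optimized $C_0$, so the optimal width for small $F$ is not determined. Finally, our lower bounds concern the rate of GD, and they do not exclude that a narrower network fits the data after a longer time.

## A Technical Lemmas

Throughout, $\Lambda\ge\log(4mL)$ and $m\ge CL^2\Lambda$. "With high probability" means with failure probability at most $e^{-5\Lambda}$. This permits union bounds over all training inputs and pairs of inputs.

The symbol $\mathsf P$ denotes a factor $(L\Lambda)^C$ whose absolute exponent may change at each occurrence. When we assume $m\ge(L\Lambda)^{C_0}$, we choose $C_0$ last. Then $\Lambda$ is as large as needed and every $\mathsf P$ is at most $m^{1/100}$.

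For a set $A$ of coordinates, $P_A$ is the coordinate projection, and $\|v\|_{(k)}=\max_{|A|\le k}\|P_Av\|$. For a vector or matrix, $O(\cdot)$ bounds its norm.

Fix an input $x$. Stack the preactivations into $z\in\mathbb R^{mL}$, whose coordinates we call neurons. Let $\Sigma=\mathrm{diag}(\mathbb I\{z_j\ge0\})$ and $J=\partial z/\partial W$. A subscript 0 denotes the value at $(W(0),x)$, and $z_0(x')=z(W(0),x')$. Put $\Delta=W-W(0)$ and $\phi=\nabla f_{W(0)}(x)$. Define
$$(Nv)^1=0,\quad(Nv)^l=\sqrt{2/m}\,W^l(0)v^{l-1},\quad(UV)^l=V^lh_0^{l-1},\quad\alpha=\sqrt{2/m}\,(0,\dots,0,a),$$
$$G=(I-N\Sigma_0)^{-1},\qquad b=\alpha+N^\top G^\top\Sigma_0\alpha.$$
Then $J_0=GU$, $\Sigma_0b=G^\top\Sigma_0\alpha$ and $\phi=U^\top\Sigma_0b$. If $\Sigma$ is any diagonal matrix and $v=N\Sigma v+w$, then
$$v=G(Nr+w),\qquad\alpha^\top\Sigma v=b^\top r+(\Sigma_0b)^\top w,\qquad\text{where }r=(\Sigma-\Sigma_0)v.\tag{2}$$
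Under symmetric initialization the twins cancel, so $N^\top\Sigma_0\alpha=0$ and $b=\alpha$.

Let $K$ be the $mL\times mL$ matrix with $K_{jj}=l$ for $j$ in layer $l$, with $K_{jj'}=L-1$ for twins $j,j'$, and with zeros elsewhere. A twin block has eigenvalue $2L-1$ on $(1,1)$ and eigenvalue $1$ on $(1,-1)$. In particular $K\succeq I$.

### A.1 Properties of the Initialization

**Lemma 1.** *Fix unit vectors $x,x',u$. Let $g=G(W^1(0)u,0,\dots,0)$, $\dot h^0=u$ and $\dot h^l=\sqrt{2/m}\,\Sigma_0^lg^l$. With high probability:*

*(a) The Gram matrix of $(h_0^l,\dot h^l)$ is within $O(L\sqrt{\Lambda/m})$ of that of $(x,u)$ for every $l$, and $\|W^1(0)u\|\le2\sqrt m$.*

*(b) The quantities $|f_{W(0)}(x)|$, $|\alpha^\top\Sigma_0g|$ and $\|g\|_\infty$ are $O(\sqrt\Lambda)$, and $\|z_0(x')-z_0\|_\infty\lesssim\sqrt\Lambda\|x'-x\|$.*

*(c) For all $t>0$, each layer has $O(mt+\Lambda)$ neurons with $|z_{0,j}|\le t$.*

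*Proof.* For $w\sim\mathcal N(0,I)$ and $h\ne0$, the symmetry $w\mapsto-w$ gives
$$2\mathbb E\big[\mathbb I\{w^\top h\ge0\}(w^\top v)^2\big]=\|v\|^2,\qquad2\mathbb E\big(\sigma(w^\top h)-\sigma(w^\top h')\big)^2\le\|h-h'\|^2.$$
Condition on the preceding layers. By Bernstein's inequality, the averages over one layer deviate from these means by $O(\sqrt{\Lambda/m})$ times the right sides. Iterating and polarizing gives the Gram estimate and $\|h_0^l(x')-h_0^l(x)\|\le2\|x'-x\|$. The bound on $W^1(0)u$ is a $\chi^2$ tail bound.

Since $g^l=W^l(0)\dot h^{l-1}$, Gaussian tails give the coordinate bounds in (b). The two scalars in (b) vanish under symmetric initialization. Otherwise apply Hoeffding's inequality in $a$. For (c), use Chernoff's bound at $t=1/m,2/m,\dots,1$. ∎

**Lemma 2.** *Let $k_0=\lfloor cm/(L\Lambda)\rfloor$. With high probability, for all $k\le k_0$ and all sets $A,B$ of at most $k$ neurons:*

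*(a) $\|P_AG\|\lesssim\sqrt L$ and $\|P_AGNP_B\|\le C\sqrt{k\Lambda/m}\le1/4$.*

*(b) $\|P_A(J_0J_0^\top-K)P_B\|\le\mathsf P\sqrt{k/m}$ and $\|P_AJ_0\phi\|\le\mathsf P\sqrt{k/m}$.*

*(c) $\|b\|_\infty\lesssim\sqrt{\Lambda/m}$. Each of the $\nu$ nonzero blocks of $\Sigma_0b$ has squared norm in $[0.99,1.01]$, and $0.95\nu\le\|\phi\|^2\le1.05\nu$.*

*Proof.* First let the initialization be independent. Take independent diagonal matrices $Q^l$ of uniform signs, with $Q^0=I$. Replace $W^l(0)$ by $Q^lW^l(0)Q^{l-1}$ and $a$ by $Q^La$, keeping the original $\Sigma_0$. This conjugates $N$ and $G$ by signs and changes none of the norms in the statement.

For a Gaussian row $w$, a uniform sign $s$ and $h\neq0$, the indicator $\mathbb I\{w^\top h\ge0\}$ is a fair coin independent of $sw$. By induction over the layers, the new weights, the new $a$ and the diagonal entries of $\Sigma_0$ are therefore all independent. On the negligible event that some $h_0^l$ vanishes, use a fixed unit vector in its place to define the next indicators.

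Fix a unit vector $\xi$ and put $y=G^\top\xi$. Then
$$y^L=\xi^L,\qquad y^l=\xi^l+\Sigma_0^l\chi^l,\qquad\chi^l=(N^\top y)^l.$$
Given the later layers, $\chi^l\sim\mathcal N(0,\frac2m\|y^{l+1}\|^2I)$. Hence
$$X_l=\|y^l\|^2-\|y^{l+1}\|^2-\|\xi^l\|^2=2\langle\xi^l,\Sigma_0^l\chi^l\rangle+\|\Sigma_0^l\chi^l\|^2-\|y^{l+1}\|^2$$
is a martingale difference in decreasing $l$. While $\|y^{l+1}\|^2\le2$, its conditional moment generating function is at most $e^{Cs^2/m}$ for $|s|\le cm$. Stop when the partial sum first exceeds $\epsilon\le1$ in absolute value. The exponential martingale inequality shows that, outside an event of probability $2e^{-cm\epsilon^2/L}$,
$$\Big|\|y^l\|^2-\sum_{l'\ge l}\|\xi^{l'}\|^2\Big|\le\epsilon\ \text{ for all }l,\qquad\text{and so}\qquad|\xi^\top(GG^\top-K)\xi|\le L\epsilon.\tag{3}$$
For another unit vector $\zeta$, we have $\xi^\top GN\zeta=\sum_l\langle\chi^l,\zeta^l\rangle$. With the same stopping, this sum is subgaussian with variance proxy $4/m$.

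The unit spheres on all supports of size at most $2k$ have $1/4$-nets of total size $e^{Ck\Lambda}$. A union bound with $\epsilon=C\sqrt{kL\Lambda/m}\le1$ gives
$$\|P_A(GG^\top-K)P_B\|\lesssim L\epsilon,\qquad\|P_AGNP_B\|\lesssim\sqrt{k\Lambda/m}.$$
This proves (a). It also proves the first part of (b), because $UU^\top=I+O(L\sqrt{\Lambda/m})$.

The vector $\Sigma_0\alpha$ is independent of $G$ and has squared norm $1+O(\sqrt{\Lambda/m})$. Run the recursion with this vector as $\xi$. Then $y=\Sigma_0b$ and $\chi^l=b^l$ for $l<L$, so (3) and Gaussian tails give (c). Polarizing (3) between this vector and each coordinate vector gives $\|J_0\phi\|_\infty\le\mathsf P/\sqrt m$, which completes (b).

A symmetric network is obtained from an independent one by copying half of the last layer. Let $\Pi$ be this copying map on $\mathbb R^{mL}$, and let $P_L$ project onto the last layer. The matrices $GN$ and $GG^\top$ become
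$$\Pi GN\qquad\text{and}\qquad\Pi(GG^\top-P_L)\Pi^\top+P_L,$$
and $K$ transforms in the same way as $GG^\top$. So (a) and the first part of (b) carry over. The rest follows from $b=\alpha$ and $J_0\phi=\|h_0^{L-1}\|^2\Sigma_0\alpha$. ∎

### A.2 Properties of Perturbation Terms

From now on we work on the events of Lemmas 1 and 2. Call $(W,\hat x)$ *$(k,\omega)$-close* if its matrix $\Sigma$ differs from $\Sigma_0$ in at most $k$ entries,
$$\max_{0\le l<L}\|h^l-h_0^l\|\le\omega,\qquad\text{and}\qquad L\sqrt{\Lambda/m}\,\|\Delta\|\le\omega.$$

**Lemma 3.** *If $(W,\hat x)$ is $(k,\omega)$-close with $k\le k_0$ and $\omega\le c$, then:*

*(a) $\|P_AJ\|\lesssim\sqrt L$ for $|A|\le k_0$, and $\|P_AJ\|\lesssim L\sqrt\Lambda$ when $A$ is a whole layer.*

*(b) $\|P_A(J-J_0)\|\lesssim\sqrt L(\sqrt{k\Lambda/m}+\omega)$ for $|A|\le k$.*

*(c) $\nabla f_W(\hat x)=\phi+J^\top(\Sigma-\Sigma_0)b+O(\sqrt\nu\,\omega)$.*

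*Proof.* Let $\|V\|=1$, $v=JV$ and $M=\|v\|_{(k_0)}$. The chain rule gives $v=N\Sigma v+UV+w$, where
$$w^l=\sqrt{2/m}\,\Delta^l\Sigma^{l-1}v^{l-1}+V^l(h^{l-1}-h_0^{l-1})$$
and the first term is absent for $l=1$. Splitting a layer into sets of size $k_0$ gives $\|v^l\|\lesssim\sqrt{L\Lambda}\,M$. Thus $\|w\|\lesssim\omega(1+M/\sqrt L)$.

By (2) and Lemma 2(a), $M\le M/4+C\sqrt L+C\omega M$. Hence $M\lesssim\sqrt L$ and $\|w\|\lesssim\omega$, which proves (a). Now (2) reads
$$v-J_0V=G(Nr+w),\qquad\langle\nabla f_W(\hat x)-\phi,V\rangle=b^\top r+(\Sigma_0b)^\top w,$$
where $r=(\Sigma-\Sigma_0)v$ is $k$-sparse and $\|r\|\le M$. Lemma 2 gives (b) and (c). ∎

A path in weight space *hits* a neuron if that neuron's preactivation vanishes somewhere on it. Along a polygonal path the chain rule holds almost everywhere, since a Lipschitz function has zero derivative almost everywhere on its zero set.

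**Lemma 4.** *Let $R\ge1$ and $m\ge CL^6\Lambda^3R^2$. Along any polygonal path from $W(0)$ of length at most $R$, the pair $(W,x)$ is $(k,\omega)$-close with*
$$k\asymp L(mR)^{2/3},\qquad\omega\asymp LR\sqrt{\Lambda/m},$$
*and Lemma 3 applies. The hit neurons satisfy $\sum_jz_{0,j}^2\lesssim LR^2$, and $O((m^2LR^2)^{1/3})$ of them lie in the last layer.*

*Proof.* Take large constants in the definitions of the integer $k$ and of $\omega$. The width condition ensures $CL\Lambda\le k\le k_0$ and $\omega\le c$. Stop the path when $k$ neurons have been hit or some $\|h^l-h_0^l\|$ reaches $\omega$. Lemma 3(a) applies before that time. Integrating it gives $\|h^l-h_0^l\|\le\omega/2$.

For a hit neuron, $|z_{0,j}|$ is at most the total variation of $z_j$. By Minkowski's inequality, every set $A$ of at most $k$ hit neurons therefore has $\|P_Az_0\|\lesssim\sqrt L\,R$. On the other hand, by Lemma 1(c), half of any $k$ neurons have $|z_{0,j}|\gtrsim k/(mL)$. Their squares sum to at least $ck^3/(mL)^2$, which contradicts the preceding bound. So the path is never stopped.

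In the same way, $k'\ge C\Lambda$ hit neurons in one layer must satisfy $k'^3/m^2\lesssim LR^2$. ∎

Lemma 4 also covers changes of input, because
$$z(W,x')=z(W+\Theta,x)\qquad\text{for }\Theta=\big(W^1(x'-x)x^\top,0,\dots,0\big).\tag{4}$$

## B Proofs for the Lower Bound

Fix unit vectors $x,x',u$ with $x'-x=\theta u$, so that $\langle x,u\rangle=-\theta/2$. Assume
$$\frac{m^{-1/4}}{L\Lambda}\le\theta\le\frac{(\nu^2m)^{-1/4}}{\Lambda}.\tag{5}$$
We use Lemmas 1 and 2 at both inputs. The symbols $z_0,\Sigma_0,J_0,b,g,\phi$ refer to $x$. Put
$$D(W)=f_W(x')-f_W(x),\qquad k=(L\Lambda)^5m\theta,\qquad\tau=C\theta\sqrt\Lambda,\qquad Z=\{j:|z_{0,j}|\le2\tau\},$$
where $C$ is chosen so that $\|z_0(x')-z_0\|_\infty\le\tau$.

Each layer contains $O(m\tau)$ elements of $Z$, and $b$ is supported on $\nu$ layers. So for any set $X$ of at most $4m\theta$ neurons,
$$\theta\sum_{j\in Z\cup X}|b_jg_j|\lesssim\nu\sqrt m\,\theta^2\Lambda^{3/2}\le\Lambda^{-1/2}.\tag{6}$$

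Call $W$ *admissible* if $\|\Delta\|\le\theta\sqrt m$ and the activations on both inputs agree with $\Sigma_0$ outside a set of at most $k$ neurons.

**Lemma 5.** *Let $W$ be admissible.*

*(a) For $\hat x\in\{x,x'\}$ and $|A|\le k$, we have $\|P_A(J-J_0)\|\le\mathsf P\sqrt\theta$ and*
$$\nabla f_W(\hat x)=\phi+J_0^\top\xi+O(\mathsf P\theta)=\phi+O(\mathsf P\sqrt\theta),\qquad\xi=(\Sigma-\Sigma_0)b,\quad\|\xi\|\le\mathsf P\sqrt\theta.$$

*(b) The vector $v=z(W,x')-z(W,x)$ satisfies $\|v-\theta g\|_{(k)}\le\mathsf P$, and*
$$D(W)=\theta\sum_j\beta_jb_jg_j+O\big(\mathsf P(\theta\|\Delta\|+\sqrt\theta)\big).$$
*Here $|\beta_j|\le1$. If neuron $j$ has the same activation $\Sigma_{jj}$ on both inputs, then $\beta_j=(\Sigma-\Sigma_0)_{jj}$.*

*Proof.* By (4) and Lemma 4 with $R=4\theta\sqrt m$, we have $\|h^l-h_0^l\|\le\mathsf P\theta$ on both inputs. So both are $(k,\mathsf P\theta)$-close, and Lemma 3 gives (a).

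Let $\widetilde\Sigma$ be the diagonal matrix of secant slopes of $\sigma$ between $z(W,x)$ and $z(W,x')$, using $\sigma'$ where they coincide. Put $\beta_j=(\widetilde\Sigma-\Sigma_0)_{jj}$. Then
$$v=N\widetilde\Sigma v+\theta(W^1(0)u,0,\dots,0)+w,\qquad w^l=\Delta^l\big(h^{l-1}(x')-h^{l-1}(x)\big),$$
and $\|w\|\le\mathsf P\theta\|\Delta\|$. By (2), with $r=(\widetilde\Sigma-\Sigma_0)v$,
$$v-\theta g=G(Nr+w),\qquad D(W)=\theta\alpha^\top\Sigma_0g+b^\top r+(\Sigma_0b)^\top w.$$
Write $M=\|v-\theta g\|_{(k)}$. Lemmas 1(b) and 2(a) give
$$M\le\mathsf P\sqrt\theta\,(\theta\sqrt{m\theta}+M)+\mathsf P\theta\|\Delta\|,$$
so $M\le\mathsf P\theta^2\sqrt m\le\mathsf P$. The formula for $D$ follows because $\|b\|_{(k)}\le\mathsf P\sqrt\theta$. ∎

**Lemma 6.** *Fix $p\in[\theta/4,1]$. With high probability there is a set $A$ of $\lceil c\nu mp\rceil$ neurons, in layers $l\ge L/2$, such that*
$$-2p\le z_{0,j}\le-p,\qquad g_j\ge1,\qquad b_j\ge m^{-1/2}\qquad(j\in A).$$

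*Proof.* Given the preceding layers, the pairs $(z_{0,j},g_j)$ in one layer are independent Gaussians, apart from twins. Their covariance is close to the identity by Lemma 1(a). So at least $cmp$ neurons in each layer meet the first two conditions.

Under symmetric initialization, choose the twin with $a_j=1$ from each such pair in the last layer. Under independent initialization, a constant fraction of such neurons in the last layer have $a_j=1$. For $l<L$, we have
$$b_j=\sqrt{2/m}\,\langle W^{l+1}_{:,j}(0),\Sigma_0^{l+1}b^{l+1}\rangle.$$
The columns of $W^{l+1}(0)$ indexed by inactive neurons affect none of $z_0$, $g$ and $b^{l+1}$. Condition on everything else. The corresponding $b_j$ are then independent centered Gaussians, with variance at least $1/m$ by Lemma 2(c). Chernoff's bound finishes the proof. ∎

For Theorem 1 we take $\theta=\Lambda^{-1}(\nu Lm)^{-1/4}$, which satisfies (5).

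**Proof of Theorem 1(a).** Apply Lemma 6 with
$$p=\frac{\Lambda^2}{\nu\sqrt m\,\theta}=\Lambda^4\sqrt{L/\nu}\;\theta>2\tau.$$
Define a target displacement $\zeta$ by $\zeta_j=3\tau-z_{0,j}$ on $A$, by $\zeta_j=-3\tau-z_{0,j}$ on the twins of $A$ if there are any, and by $\zeta_j=0$ elsewhere.

In the independent case each $j\in A$ contributes $O(p^2/L)$ to $\zeta^\top K^{-1}\zeta$. In the symmetric case each pair contributes $2z_{0,j}^2/(2L-1)+18\tau^2$, which is also $O(p^2/L)$. By Lemma 2(b) and $K\succeq I$, both $\|K^{-1}\zeta\|$ and $\|J_0^\top K^{-1}\zeta\|$ are at most $R$, where
$$R^2=\frac{C\nu mp^3}L=C\Lambda^9\Big(\frac m{L\nu^5}\Big)^{1/4}.$$
For $|s|\le2R$, put
$$W_s=W(0)+J_0^\top K^{-1}\zeta+s\phi/\|\phi\|.$$
Lemma 4, applied at each input, shows that every point within distance $3R$ of $W(0)$ is admissible. Integrating Lemma 5(a) and using Lemma 2(b), we get on either input
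$$z(W_s,\hat x)=z_0(\hat x)+\zeta+e,\qquad\|e\|_{(k)}\le\mathsf P\sqrt\theta\,R\le\mathsf P.$$
So the set $X$ of neurons with $|e_j|>\tau$ on some input has size at most $\mathsf P/\tau^2\le m\theta$.

Outside $X$, each preactivation is within $2\tau$ of $z_{0,j}+\zeta_j$ on both inputs. Hence $\beta_j=1$ on $A\setminus X$, and $\beta_j=0$ outside $A\cup X\cup Z$. Lemma 5(b) and (6) give
$$D(W_s)\ge\frac{\theta(|A|-m\theta)}{\sqrt m}-1\ge c\Lambda^2-2\ge2\Lambda.$$

It remains to center the outputs. By Lemmas 1(b) and 5(a), both outputs equal $\langle\phi,W_s-W(0)\rangle+O(\mathsf P)$. Since $R\ge m^{1/8}/\mathsf P$, both are positive at $s=2R$ and negative at $s=-2R$. Choose $s$ at which they sum to zero, and set $\overline W=W_s$. Both examples then have margin at least $\Lambda$. Therefore $\mathcal L_S(\overline W)\le1/m$ and $F_S(\overline W)\le3+9R^2$, as required. ∎

**Proof of Theorem 1(b).** The argument works for every $\theta$ satisfying (5). Interpolate the iterates linearly. A *class* is a twin pair, or a single neuron that has no twin. Let $X_s$ be the union of the classes outside $Z$ that have been hit, on either input, by time $s$. At time $s$, all activations outside $Z\cup X_s$ agree with $\Sigma_0$.

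Let $s_*$ be the first time at which $X_s$ contains $\lceil m\theta\rceil$ classes or $\|\Delta\|=\theta\sqrt m$. Put $s_*=T$ if neither happens by time $T$. The weights are admissible before $s_*$. We show that neither stopping condition holds at $s_*$.

*Step 1: the length of the path.* Let $\pi_+,\pi_-$ be the proportions of the two examples. By Lemma 5(a), for integers $t<s_*$,
$$V_t:=W(t+1)-W(t)=\eta\big(\kappa_t\phi+J_0^\top\xi_t+O(\mathsf P\theta)\big).\tag{7}$$
Here $\xi_t$ is supported on $Z\cup X_t$, $\|\xi_t\|\le\mathsf P\sqrt\theta$, and $\kappa_t=\kappa(f_{W(t)}(x),D(W(t)))$ with
$$\kappa(f,D)=\frac{\pi_+}{1+e^{f+D}}-\frac{\pi_-}{1+e^{-f}}.$$
This function is decreasing and $1/4$-Lipschitz in $f$. Its zero $f^*(D)$ is 1-Lipschitz in $D$, and $|f^*(0)|\le\log3$.

During a full step before $s_*$, both outputs change by $\eta\|\phi\|^2\kappa_t+O(\eta\mathsf P\sqrt\theta)$. The main term moves $f$ toward $f^*$ without overshooting, since $\eta\|\phi\|^2\le4$. So $|f-f^*(D)|$ decreases by at least $\eta\|\phi\|^2|\kappa_t|-\eta\mathsf P\sqrt\theta$. Its initial value is $O(\sqrt\Lambda)$. With $\rho_t=\eta(|\kappa_t|+\sqrt\theta)$, telescoping gives
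$$\sum_{t<s_*}\rho_t\le\mathsf P(1+\eta T\sqrt\theta)\le\mathsf Pm^{5/24}.$$
Since $\|V_t\|\le\mathsf P\rho_t$, we have $\|\Delta\|\le\mathsf Pm^{5/24}<\theta\sqrt m$ up to time $s_*$.

*Step 2: few neurons are hit.* Suppose $|A'|\le k$ and $A'$ is disjoint from $Z\cup X_t$. The latter set is closed under taking twins, so $P_{A'}K\xi_t=0$. By (7) and Lemmas 2(b) and 5(a),
$$\|P_{A'}JV_t\|\le\mathsf P\sqrt\theta\,\rho_t$$
on both inputs, throughout the part of step $t$ before $s_*$.

Suppose that $\lceil m\theta\rceil$ classes outside $Z$ have been hit by time $s_*$. Form a set $A$ by taking from each class the member that was hit first. Each $j\in A$ moves by at least $\tau$ on some input during the steps $t$ for which $j\notin X_t$. Minkowski's inequality, with $A'=A\setminus X_t$ in step $t$, gives
$$\tau\sqrt{m\theta}\le\mathsf P\sqrt\theta\sum_{t<s_*}\rho_t\le\mathsf P\sqrt\theta\,m^{5/24}.$$
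This contradicts $\tau\sqrt m\ge m^{1/4}/(L\Lambda)$.

*Step 3: the loss.* Thus all iterates are admissible and $|X_T|\le4m\theta$. Lemma 5(b) and (6) give
$$|D(W(t))|\le C\Lambda^{-1/2}+\mathsf Pm^{-1/24}\le0.1.$$
By convexity, the losses on the two examples sum to at least $2\ell(0.05)>4/3$. Both claims follow. ∎

## C Proofs for Optimization

Write $\phi_i=\nabla f_{W(0)}(x_i)$, $\mathcal L_t=\mathcal L_S(W(t))$ and $F_S=F_S(\overline W)$. We use the inequalities $|\ell'|\le\min\{1,\ell\}$, $\ell'^2\le\ell/2$ and $0\le\ell''\le1/4$.

**Lemma 7.** *Let $Y$ denote the weights of a fixed subset of the layers, and let $\eta\le4/(5L)$. Suppose that at $W=W(t)$, for all $i$, we have $\|\nabla_Yf_W(x_i)\|^2\le1.1L$ and*
$$|f_W(x_i)-f_{\overline W}(x_i)-\langle\nabla_Yf_W(x_i),Y-\overline Y\rangle|\le1/20.$$
*Then $\|Y(t+1)-\overline Y\|^2\le\|Y(t)-\overline Y\|^2-\eta\mathcal L_t+2\eta\mathcal L_S(\overline W)$.*

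*Proof.* Convexity of $\ell$ gives $\langle\nabla_Y\mathcal L_S,Y-\overline Y\rangle\ge0.95\mathcal L_t-\mathcal L_S(\overline W)$. Also $\eta\|\nabla_Y\mathcal L_S\|^2\le0.44\mathcal L_t$. Expand the square. ∎

**Proof of Theorem 2.** Let $R=2\sqrt F$. On the ball of radius $R$ about $W(0)$, Lemmas 2(c), 3 and 4 give
$$\|\nabla f_W(x_i)-\phi_i\|\lesssim\sqrt{Lk\Lambda/m}+\sqrt L\,\omega\lesssim L\sqrt\Lambda\,R^{1/3}m^{-1/6}.\tag{8}$$
By the width condition, the left side is at most $1/(80R)$. Integration along segments verifies the hypotheses of Lemma 7, with $Y=W$, for any two points of the ball. Telescope the conclusion. By induction $\|W(t)-\overline W\|^2\le F_S$, which keeps the iterates in the ball. ∎

We turn to Theorem 3 and assume symmetric initialization for the rest of this appendix. Increasing $F$ if necessary, assume $m=C_2L\Lambda F^4$, and put
$$R^2=C_1\Lambda F,\qquad q=(LR^2/m)^{1/3}.$$
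We choose $C_1$ large. We then choose $C_2$ so that $qF=(C_1/C_2)^{1/3}$ is a small constant. Other implicit constants below do not depend on $C_1,C_2$, except those absorbed in $\mathsf P$. Note that $m^{-1/4}/\mathsf P\le q\le\mathsf Pm^{-1/4}$.

Index the twin pairs by $r\in[m/2]$. Call a set $A$ of pairs *marginal for $i$* if
$$|A|\le Cqm\qquad\text{and}\qquad\sum_{r\in A}z^L_{0,r}(x_i)^2\le Cq^3m.$$
By Lemma 4, the pairs with a member hit on input $x_i$ by a path of length at most $R$ form a marginal set. Along such a path, $k\le\mathsf Pqm$ and $\omega\le\mathsf Pq^{3/2}\le q$.

Let $W^<=(W^1,\dots,W^{L-1})$. Let $H_i$ be the Jacobian of $(z_r^L(x_i))_{r\le m/2}$ with respect to $W^<$ at initialization. The next lemma says that $W^<$ acts as one bias per pair, shared by all inputs.

**Lemma 8.** *Let $L\ge2$ and fix $i,i'$. With high probability, for every $A$ marginal for $i$, every $B$ marginal for $i'$, and every $\xi$ supported on $B$ with $\|\xi\|_\infty\le\sqrt{2/m}$,*
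$$\big\|P_A\big(H_iH_{i'}^\top\xi-(L-1)\xi\big)\big\|\le\sqrt q.$$

*Proof.* Note that $\|\xi\|\lesssim\sqrt q$.

First suppose $\|x_i-x_{i'}\|\le\sqrt q$. By (4), Lemma 4 with radius $2\sqrt{qm}$, and Lemma 3(b), we have $\|P_B(H_{i'}-H_i)\|\le\mathsf Pq^{1/6}$. Removing the contribution $\|h_0^{L-1}\|^2I$ of the last layer from Lemma 2(b) gives $\|P_A(H_iH_i^\top-(L-1)I)P_B\|\le\mathsf P\sqrt q$. The left side of the claim is thus at most $\mathsf Pq^{2/3}\le\sqrt q$.

Now suppose $\|x_i-x_{i'}\|>\sqrt q$. Write $H_iH_{i'}^\top=\Gamma M\Gamma^\top$, where $\Gamma$ consists of the first $m/2$ rows of $W^L(0)$. The $m\times m$ matrix $M$ is independent of $\Gamma$, and $\|M\|\le\mathsf P/m$ by Lemma 3(a). For fixed unit vectors $\zeta,\zeta'$, the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives
$$|\zeta^\top\Gamma M\Gamma^\top\zeta'-\langle\zeta,\zeta'\rangle\operatorname{tr}M|\lesssim\|M\|(\sqrt{ms}+s)$$
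with probability at least $1-2e^{-s}$. Take $s=Cqm\Lambda$ and a net of sparse vectors. The left side of the claim is then at most $\mathsf Pq+\mathsf P\sqrt{|A\cap B|/m}$. It suffices to prove $|A\cap B|\lesssim q^{5/4}m$.

Let $\varphi_l$ be the angle between $h_0^l(x_i)$ and $h_0^l(x_{i'})$, and let $s_l=1-\cos\varphi_l$. Bernstein's inequality and the arc-cosine formula (Cho and Saul, 2009) give $s_l\ge\psi(s_{l-1})-C\sqrt{\Lambda/m}$, where
$$\psi(1-\cos\varphi)=1-\cos\varphi-(\sin\varphi-\varphi\cos\varphi)/\pi.$$
The function $\psi$ is increasing and $\psi(s)\ge s-Cs^{3/2}$. Since $s_0\ge q/2$,
$$s_{L-1}\ge q/2-CL\big(q^{3/2}+\sqrt{\Lambda/m}\big)\ge q/4.$$
Also $\varphi_{L-1}\le\pi/2$, because both vectors are nonnegative. So the two initial preactivations of a pair, on $x_i$ and $x_{i'}$, have conditional joint density $O(q^{-1/2})$. By Chernoff's bound, only $O(q^{5/4}m)$ pairs have both within $q^{7/8}$ of zero. By marginality, only $O(q^3m/q^{7/4})=O(q^{5/4}m)$ other pairs lie in $A\cap B$. ∎

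The next lemma erases the oscillations of a scalar sequence.

**Lemma 9.** *Let $\beta_0,\dots,\beta_L$ be real numbers with increments $p_t=\beta_{t+1}-\beta_t$ satisfying $|p_t|\le\bar p$. There are numbers $\lambda_t$ between $0$ and $p_t$, with $\sum_t\lambda_t=\beta_L-\beta_0$, that have the following property. Whenever $|z_t-z_0-(\beta_t-\beta_0)|\le E$ for all $t$,*
$$\Big|\sigma(z_L)-\sigma(z_0)-\sum_{t<L}\lambda_t\sigma'(z_t)\Big|\le2\bar p+3E.$$

*Proof.* Assume $\beta_0=0\le\beta_L$; the other sign is analogous. Put $M_t=\min\{\beta_L,\max_{s\le t}\beta_s\}$ and $\lambda_t=M_{t+1}-M_t$. The intervals $[M_t,M_{t+1}]$ tile $[0,\beta_L]$, and each nondegenerate one lies in $[\beta_t,\beta_{t+1}]$. For $s$ in such an interval, $\sigma'(z_0+s)=\sigma'(z_t)$ unless $|z_0+s|\le\bar p+E$. Integrate over $s$, and use $|\sigma(z_L)-\sigma(z_0+\beta_L)|\le E$. ∎

**Proof of Theorem 3.** On the ball of radius $R$, Lemmas 3 and 4 give $\|\nabla f_W(x_i)\|\le1.1$. So $V_t=W(t+1)-W(t)$ has norm at most $1.1\eta\min\{1,\mathcal L_t\}$, and any $L$ consecutive steps have total length at most 1.

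Assume inductively that $\|W(t)-W(0)\|\le R/2$ for all $t<t_*$, where $t_*\le T$. We prove the claims at time $t_*$.

*Step 1: the last layer.* We have $\nabla_{W^L}f_W=\sqrt{2/m}\,\Sigma^La(h^{L-1})^\top$. On the ball, this is within $O(\sqrt q)$ of $\phi_i$. Moreover, $f_W=0$ whenever $W^L=W^L(0)$. Integrating in the last layer alone gives
$$|f_W(x_i)-\langle\phi_i,W-W(0)\rangle|\lesssim\sqrt q\,\|W^L-W^L(0)\|.\tag{9}$$
Since $qF$ is small, Lemma 7 applies with $Y=W^L$ as long as $\|W^L-\overline W^L\|^2\le F$. Induction yields
$$\|W^L(t_*)-\overline W^L\|^2+\eta\sum_{t<t_*}\mathcal L_t\le F_S.\tag{10}$$
This finishes the case $L=1$, so assume $L\ge2$.

One step changes each output, and hence $\log\mathcal L_t$, by at most $2\eta\min\{1,\mathcal L_t\}$. So the loss varies by at most a constant factor over $L$ steps. Also $1/\mathcal L_{t+1}\le1/\mathcal L_t+C\eta$, which gives
$$\log(\mathcal L_0/\mathcal L_t)\lesssim\Lambda.\tag{11}$$

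*Step 2: reduction to biases.* Let $\mu_{t,i}=|\ell'(y_if_{W(t)}(x_i))|/n$, so that $\sum_i\mu_{t,i}\le\mathcal L_t$. Define vectors in $\mathbb R^{m/2}$ by
$$(\xi_{t,i})_r=\sqrt{2/m}\,a_r\big(\sigma'(z_r^L)-\sigma'(z^L_{r+m/2})\big),\qquad p_t=\eta(L-1)\sum_i\mu_{t,i}y_i\xi_{t,i},\qquad\beta_t=\sum_{s<t}p_s,$$
where $z$ is evaluated at $(W(t),x_i)$. The vector $\xi_{t,i}$ is supported on a marginal set for $i$. Lemma 3(b,c) gives
$$\nabla_{W^<}f_{W(t)}(x_i)=H_i^\top\xi_{t,i}+O(\mathsf Pq).\tag{12}$$
By Lemma 8, the inner product of two such gradients is $(L-1)\langle\xi_{t,i},\xi_{t',i'}\rangle+O(q)$. Expanding the square and using (10), we obtain
$$\|W^<(t)-W^<(0)\|^2\le\frac{\|\beta_t\|^2}{L-1}+CqF_S^2.\tag{13}$$

*Step 3: one block of steps.* Consider a block from $t_0$ to $t_1=t_0+L\le t_*$, and put $\mathcal L_*=\mathcal L_{t_0}$. In this block, $\|p_t\|_\infty\le\bar p:=C\eta L\mathcal L_*/\sqrt m$.

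Fix $i$. Let $A$ be the marginal set of pairs hit by the path that goes straight to $W(t_0)$ and then follows the block. For either member $j$ of a pair $r\in A$, write
$$z_j(W(t+1),x_i)-z_j(W(t),x_i)=p_{t,r}+e_{t,j}.$$
The update of $W^L$ contributes $O(\eta\mathcal L_*/\sqrt m)$ to each coordinate. By (12), Lemma 3(b) and Lemma 8, the update of $W^<$ contributes $p_t$ on $A$, up to an error of norm $O(\eta\mathcal L_*\sqrt q)$. Thus $\|e_t\|\lesssim\eta\mathcal L_*\sqrt q$. By Cauchy–Schwarz, the numbers $E_j=\sum_t|e_{t,j}|$ satisfy $\sum_jE_j\lesssim\bar p\,qm$.

Put $\Psi(W)=\alpha^\top(\sigma(z)-\Sigma_0z)$ at input $x_i$. Only pairs in $A$ contribute to it during the block. Integrating Lemma 3(c), we get for $t_0\le t\le t_1$
$$f_{W(t)}(x_i)-f_{W(t_0)}(x_i)=\sum_{s=t_0}^{t-1}\langle\phi_i,V_s\rangle+\Psi(W(t))-\Psi(W(t_0))+O(q\eta L\mathcal L_*).$$
Apply Lemma 9 to each coordinate of $\beta_t$ on the block. This gives vectors $\lambda_t$, which do not depend on $i$, such that
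$$\Psi(W(t_1))-\Psi(W(t_0))=\sum_t\langle\lambda_t,\xi_{t,i}\rangle+O\Big(m^{-1/2}\sum_j(\bar p+E_j)\Big).$$
The last error is $O(q\eta L\mathcal L_*)$. Define surrogate outputs by
$$\tilde f_{t_0,i}=f_{W(t_0)}(x_i),\qquad\tilde f_{t+1,i}=\tilde f_{t,i}+v_{t,i},\qquad v_{t,i}=\langle\phi_i,V_t\rangle+\langle\lambda_t,\xi_{t,i}\rangle.$$
We have shown that
$$|\tilde f_{t_1,i}-f_{W(t_1)}(x_i)|\lesssim q\eta L\mathcal L_*.\tag{14}$$
Inside the block, $|\langle\lambda_t,\xi_{t,i}\rangle|\lesssim q\eta L\mathcal L_*$, and $\Psi$ varies by $O(q\eta L^2\mathcal L_*)$. Since $CLq\le\sqrt q$, it follows that
$$|\tilde f_{t,i}-f_{W(t)}(x_i)|\le\sqrt q\,\mathcal L_*,\qquad|v_{t,i}|\le\bar v_t:=1.1\|V_t^L\|+\eta\sqrt q\,\mathcal L_*.$$

*Step 4: descent.* Let $\widetilde{\mathcal L}_t$ be the training loss of the surrogate outputs. Smoothness of $\ell$ gives
$$\widetilde{\mathcal L}_{t+1}-\widetilde{\mathcal L}_t\le-\sum_i\mu_{t,i}y_iv_{t,i}+\sqrt q\,\mathcal L_*\bar v_t+\bar v_t^2/8.$$
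By Step 1, $\sum_i\mu_{t,i}y_i\phi_i=V_t^L/\eta+O(\sqrt q\,\mathcal L_*)$. Together with $\langle\lambda_t,p_t\rangle\ge\|\lambda_t\|^2$, this gives
$$\sum_i\mu_{t,i}y_iv_{t,i}\ge\frac{\|V_t^L\|^2}\eta-C\sqrt q\,\mathcal L_*\|V_t^L\|+\frac{\|\lambda_t\|^2}{\eta L}.$$
Since $\eta\le1$, Young's inequality yields
$$\widetilde{\mathcal L}_{t+1}-\widetilde{\mathcal L}_t\le-\frac{\|\lambda_t\|^2}{\eta L}+C\eta q\mathcal L_*^2.$$
Sum over the block and use $\sum_t\lambda_t=\beta_{t_1}-\beta_{t_0}$. By (14) and $|\ell'|\le\ell$, replacing $\widetilde{\mathcal L}_{t_1}$ by $\mathcal L_{t_1}$ costs $O(q\eta L\mathcal L_*^2)$. After dividing by $\mathcal L_*$, we obtain
$$\frac{\|\beta_{t_1}-\beta_{t_0}\|^2}{\eta L^2\mathcal L_{t_0}}\le\log\frac{\mathcal L_{t_0}}{\mathcal L_{t_1}}+Cq\eta L\mathcal L_{t_0}.\tag{15}$$

*Step 5: closing the induction.* Let $t$ be the largest multiple of $L$ not exceeding $t_*$, and split $[0,t]$ into blocks. By (10), the numbers $\eta L\mathcal L_{t_0}$ sum to $O(F_S)$. By (11), the right sides of (15) therefore sum to $O(\Lambda)$. Cauchy–Schwarz gives $\|\beta_t\|^2\lesssim L\Lambda F_S$.

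The remaining steps have total length $O(\min\{1,F_S\})$. So (10) and (13) give $\|W(t_*)-W(0)\|^2\le C\Lambda F_S$. This is at most $R^2/4$ for large $C_1$, which closes the induction and proves both claims. ∎

## D Proofs on NTK Separability

**Proof of Theorem 4(a).** Let $\overline W=W(0)+\lambda W_*$ with $\lambda=C\Lambda/\gamma$, and let $F=3+\lambda^2$. The width condition is that of Theorem 2 or Theorem 3 for this $F$. By (8) or (9), the linearization error at $\overline W$ is at most 1. With Lemma 1(b),
$$y_if_{\overline W}(x_i)\ge\lambda\gamma-C\sqrt\Lambda-1\ge\log T.$$
Hence $F_S(\overline W)\le F$, and the corresponding theorem applies. ∎

**Proof of Theorem 4(b).** Use the construction of Appendix B with $\theta=\Lambda^{-1}(\nu^2m)^{-1/4}$. The proof of Theorem 1(b) applies. It remains to exhibit a margin $\gamma=c\nu\sqrt\theta$, for which $m\asymp\nu^6/(\Lambda^4\gamma^8)$.

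The point $W(0)$ is admissible. Take the set $A$ of Lemma 6 with $p=\theta/4$. Its neurons are inactive on $x$. By Lemma 5(b), all but $\mathsf P/\theta^2\le|A|/2$ of them are active on $x'$. Let $\xi=(\Sigma(W(0),x')-\Sigma_0)b$. In the independent case $K$ is diagonal with $K_{jj}\ge L/2$ on $A$, and in the symmetric case $K\succeq I$. In both cases $\xi^\top K\xi\gtrsim\nu^2\theta$.

Put $e=\nabla f_{W(0)}(x')-\phi$. Lemmas 5(a) and 2(b) give
$$c\nu^2\theta\le\|e\|^2\le\mathsf P\theta,\qquad|\langle e,\phi\rangle|\le\mathsf P\theta.$$
Let $V=e-s\phi$, where $s\|\phi\|^2=\langle e,\phi\rangle+\|e\|^2/2$. Then $|s|\le\mathsf P\theta$, so $\|V\|\le2\|e\|$. Moreover,
$$\langle V,\phi\rangle=-\frac{\|e\|^2}2,\qquad\langle V,\phi+e\rangle=\frac{\|e\|^2}2-s\langle e,\phi\rangle\ge\frac{\|e\|^2}3.$$
Thus $W_*=V/\|V\|$ has margin at least $\|e\|/6\gtrsim\nu\sqrt\theta$. ∎
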